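# Dictionary-Sparse Recovery by Thresholding from the Optimal Number of Random Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider signals whose analysis coefficients in a tight frame of $N$ vectors in $\mathbb C^n$ are nearly $s$-sparse. The known uniform recovery guarantees ask for about $s\ln(eN/s)$ subgaussian measurements. We prove that each coefficient need only be counted with the squared norm of its frame vector. For equal-norm frames, this divides the number of measurements by the redundancy $N/n$. Recovery is performed by a hard thresholding pursuit, with an explicit number of iterations and an error bound stronger than the usual one. For this bound, our number of Gaussian measurements is optimal up to a constant among all recovery maps, for each individual frame on which the problem is nontrivial. Structured measurements and loose frames are also treated.

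*Key words and phrases:* compressive sensing, tight frames, redundancy, weighted sparsity, hard thresholding pursuit, Gaussian width.

*AMS classification:* 42C15, 60B20, 94A12.

## 1 Introduction

We wish to recover $f\in\mathbb C^n$ from $y=Af+e\in\mathbb C^m$, where $A$ is known and the error $e$ is not. The signal is compressible in a dictionary $D\in\mathbb C^{n\times N}$ with nonzero columns $d_1,\dots,d_N$. Until Section 6, $D$ is a tight frame, that is, $DD^*=I_n$.

The benchmark for a reconstruction $f^\sharp$ is the bound
$$\|f-f^\sharp\|_2\le c\,\frac{\sigma_s(D^*f)_1}{\sqrt s}+d\,\|e\|_2\qquad\text{for all } f \text{ and } e,\tag{1}$$
where $\sigma_s(\cdot)_1$ is the $\ell_1$-error of best $s$-term approximation. Candès, Eldar, Needell, and Randall [5] obtained it for $\ell_1$-analysis minimization when $A$ is subgaussian and
$$m\ge C\,s\ln(eN/s).\tag{2}$$
Foucart [8, Theorem 1] showed that, under (2), hard thresholding pursuit achieves (1) after finitely many iterations. The results of Giryes [11] on iterative hard thresholding and of Kabanava and Rauhut [13] on $\ell_1$-analysis also require (2).

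Genzel, Kutyniok, and März [10] observed that (2) is pessimistic for redundant frames. Evaluated on an equal-norm tight frame, their Proposition 2.7 already displays the factor $n/N$ found below. It concerns $\ell_1$-minimization for one signal fixed before $A$ is drawn, and it does not give the uniform bound (1).

We improve both (1) and (2). Put $\omega_j:=\|d_j\|_2$ and measure index sets by
$$\nu(S):=\sum_{j\in S}\omega_j^2 .$$
Since $\omega_j\le1$ and $\sum_j\omega_j^2=n$, we have $\nu(S)\le\min\{\operatorname{card}(S),n\}$. For real $s\ge1$, define
$$\sigma^\nu_s(x):=\min_{\nu(S)\le s}\sum_{j\notin S}\omega_j|x_j|,\qquad E_s(f):=\min_{Dx=f}\Big\{\frac{\sigma^\nu_s(x)}{\sqrt s}+\|x-D^*f\|_2\Big\}.$$
For integer $s$, the choice $x=D^*f$ gives
$$E_s(f)\le\frac{\sigma_s^\nu(D^*f)}{\sqrt s}\le\frac{\sigma_s(D^*f)_1}{\sqrt s}.\tag{3}$$
Finally, let $g\in\mathbb C^n$ have independent standard complex Gaussian entries, and set
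$$M_s(D):=\mathbb E\max_{\nu(S)\le s}\sum_{j\in S}|\langle g,d_j\rangle|^2 .$$
Lemma 10 shows that $s/2\le M_s(D)\le s\ln(en/s)$ for $1\le s\le n$.

**Theorem 1.** *Let $D\in\mathbb C^{n\times N}$ be a tight frame and let $1\le s\le n$. Let $A\in\mathbb C^{m\times n}$ have iid mean-zero subgaussian entries of variance $1/m$, where*
$$m\ge C\,M_s(D).$$
*With probability at least $1-2e^{-c'm}$, for all $f\in\mathbb C^n$ and $e\in\mathbb C^m$, the iterates of the hard thresholding pursuit of Section 3 applied to $y=Af+e$ satisfy*
$$\|f-f^k\|_2\le 43\,E_s(f)+26\,\|e\|_2\qquad\text{for } k\ge k_s:=\max_{\nu(S)\le3s}\operatorname{card}(S).\tag{4}$$
*If $s$ is an integer, they also satisfy (1) with $c=43$ and $d=26$ for every $k\ge2s$.*

The constants $C,c'>0$ depend only on the subgaussian norm of the entries of $\sqrt m\,A$.

If all frame vectors have the same norm, then $\omega_j^2=n/N$. Taking $s=qn/N$ gives $\sigma_s^\nu(x)/\sqrt s=\sigma_q(x)_1/\sqrt q$ and $k_s\le 3q$, hence the following statement.

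**Corollary 2.** *Let $D$ be an equal-norm tight frame and let $q$ be an integer with $N/n\le q\le N$. If $A$ is distributed as in Theorem 1 and*
$$m\ge C\,\frac nN\;q\ln\Big(\frac{eN}q\Big),$$
*then, with probability at least $1-2e^{-c'm}$,*
$$\|f-f^{3q}\|_2\le43\,\frac{\sigma_q(D^*f)_1}{\sqrt q}+26\,\|e\|_2\qquad\text{for all } f \text{ and } e.$$

Thus the number of measurements can be far below the sparsity. For example, the vectors $(e_i-e_l)/\sqrt{n+1}$, $i<l$, form a tight frame of the zero-sum hyperplane of $\mathbb C^{n+1}$. Every nonzero signal has at least $n$ nonzero analysis coefficients, so exact recovery through (1) and (2) needs at least $Cn$ measurements. Theorem 1 recovers all signals that are constant outside $s/2$ coordinates from $Cs\ln(en/s)$ measurements.

The first inequality in (3) can also be far from an equality. Take $D=[\sqrt{1-\varepsilon^2}\,I\ \ \varepsilon F]$, with $F$ the unitary Fourier matrix and $0<\varepsilon\le1/2$, and let $f$ be a standard basis vector. Its one-term expansion gives $E_s(f)\le2\varepsilon$. For fixed $s$ and $\varepsilon$, the other two quantities in (3) grow like $\sqrt n$.

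The condition on $m$ in Theorem 1 is sharp frame by frame.

**Theorem 3.** *Let $D$ be any tight frame, $1\le s\le n$, and $c_0\ge1$. Suppose that some signal satisfies $\|f_0\|_2>4c_0E_s(f_0)$. Let $\sqrt m\,A$ have independent standard complex Gaussian entries, where*
$$m\le \frac{M_s(D)}{1200\,c_0^2}.$$
*With probability at least $1-e^{-m}$, no map $\Delta:\mathbb C^m\to\mathbb C^n$ satisfies $\|f-\Delta(Af)\|_2\le c_0E_s(f)$ for all $f$.*

If there is no such $f_0$, the problem is trivial, since the zero map satisfies the bound with constant $4c_0$. For the weaker bound involving $\sigma_s^\nu(D^*f)$, and hence for Corollary 2, we prove slightly less. Our count is optimal up to the logarithm for each nontrivial frame, and for a class of frames of arbitrarily large redundancy it is optimal among all matrices (Proposition 12).

The restricted isometry property adapted to $D$, used in [5, 8, 11], cannot yield these results. For a frame in general position, this property of order $q$ forces $m\ge\min\{q,n\}$. We replace it by a weaker property of an augmented matrix, and we modify the pursuit step accordingly.

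Several tools come from earlier work. The augmentation corresponds to the penalty $\|(I-D^*D)z\|_2^2$ of frame-based image restoration [4], and a lifted isometry property is used for spectral compressed sensing in [18]. Weighted sparsity and weighted thresholding are taken from [16] and [12]. The one-step estimates follow [7], and iteration counts linear in the sparsity were proved for $D=I$ in [2].

Sections 2 and 3 analyze the algorithms deterministically. Theorem 1 is proved in Section 4 and Theorem 3 in Section 5. Section 6 covers loose frames.

## 2 Iterative Hard Thresholding

In this section and the next, $A$ is any matrix and $s\ge1$. The weights may be any numbers $\omega_j\in(0,1]$, with $\nu$, $\sigma_s^\nu$, $E_s$, and $k_s$ defined from them as above. A set $S$ is called *$t$-light* if $\nu(S)\le t$, and a vector is $t$-light if its support is. With $D_S$ denoting a column submatrix, put
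$$\gamma:=\max_{\nu(S)\le12s}\|D_S^*(A^*A-I)D_S\|_{2\to2}.$$
Equivalently, $\gamma$ is the smallest constant such that
$$\big|\|ADz\|_2^2-\|Dz\|_2^2\big|\le\gamma\|z\|_2^2\qquad\text{for all $12s$-light } z.$$
The right-hand side involves $\|z\|_2$ rather than $\|Dz\|_2$. This allows $A$ to annihilate some nonzero signals $Dz$ with $z$ light.

Let $P:=I-D^*D$ be the orthogonal projector onto $\ker D$, and set
$$B:=\begin{bmatrix}AD\\P\end{bmatrix},\qquad b:=\begin{bmatrix}y\\0\end{bmatrix},\qquad\eta(u):=\|b-Bu\|_2 .$$
Since $P^*P=P$, we have
$$B^*B-I=D^*(A^*A-I)D,\qquad z+B^*(b-Bz)=D^*\big(Dz+A^*(y-ADz)\big).\tag{5}$$
If $U$ is $12s$-light, $h$ is supported on $U$, and $r\in\mathbb C^{m+N}$, the first identity gives
$$\|((I-B^*B)h)_U\|_2\le\gamma\|h\|_2,\quad\|Bh\|_2\le\sqrt{1+\gamma}\,\|h\|_2,\quad\|(B^*r)_U\|_2\le\sqrt{1+\gamma}\,\|r\|_2.\tag{6}$$

We first extract a light vector from any expansion of the signal.

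**Lemma 4.** *Let $y=Af+e$ and $Dx=f$. There is a $3s$-light set $S$ such that $u:=x_S$ satisfies*
$$\|x-u\|_2\le\Sigma,\qquad\eta(u)\le\sqrt{1+\gamma}\,\Sigma+\|x-D^*f\|_2+\|e\|_2,$$
*where $\Sigma:=\sqrt2\,\sigma_s^\nu(x)/\sqrt s$. If $s$ is an integer, the same holds with $\Sigma:=\sigma_s(x)_1/\sqrt s$ and a set $S$ of cardinality at most $2s$.*

*Proof.* Let $S_0$ attain $\sigma_s^\nu(x)$. List the other indices by nonincreasing $|x_j|/\omega_j$. Cut the list into blocks $S_1,S_2,\dots$, closing a block as soon as its measure reaches $s$. Since $\omega_j^2\le1\le s$, every block is $2s$-light. For $l\ge2$ and $i\in S_l$,
$$\frac{|x_i|}{\omega_i}\le\frac1{\nu(S_{l-1})}\sum_{j\in S_{l-1}}\omega_j^2\,\frac{|x_j|}{\omega_j}\le\frac1s\sum_{j\in S_{l-1}}\omega_j|x_j|.$$
Hence $\|x_{S_l}\|_2\le\sqrt{2/s}\sum_{j\in S_{l-1}}\omega_j|x_j|$, and therefore
$$\sum_{l\ge2}\|x_{S_l}\|_2\le\Sigma.\tag{7}$$
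For the second assertion, use instead blocks $S_0,S_1,\dots$ of $s$ indices each (the last possibly smaller), ordered by nonincreasing $|x_j|$. They are $s$-light, and $\|x_{S_l}\|_2\le\|x_{S_{l-1}}\|_1/\sqrt s$ again gives (7).

In both cases take $S:=S_0\cup S_1$. By (6) and (7), $\|x-u\|_2\le\Sigma$ and $\|B(x-u)\|_2\le\sqrt{1+\gamma}\,\Sigma$. It remains to observe that the two components of $b-Bx$ are $e$ and $-Px=D^*f-x$. □

For $v\in\mathbb C^N$, list the indices by nonincreasing $|v_j|/\omega_j$, breaking ties arbitrarily. Let $T(v)$ be the longest $4s$-light initial segment of this list.

**Lemma 5.** *Let $u$ be $3s$-light and let $z$ be $4s$-light. Put*
$$v:=D^*\big(Dz+A^*(y-ADz)\big),\qquad T:=T(v),\qquad R:=\gamma\|u-z\|_2+\sqrt{1+\gamma}\,\eta(u).$$
*Then $\|u_{\overline T}\|_2\le\sqrt2\,R$ and $\|u-v_T\|_2\le\sqrt3\,R$.*

*Proof.* Let $S:=\operatorname{supp}(u)$. By (5),
$$u-v=(I-B^*B)(u-z)-B^*(b-Bu).$$
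The set $S\cup T\cup\operatorname{supp}(z)$ is $12s$-light, so (6) yields $\|(u-v)_{S\cup T}\|_2\le R$.

We claim that $\|v_{S\setminus T}\|_2\le\|v_{T\setminus S}\|_2$. This is clear if $T$ contains every index. Otherwise $\nu(T)>4s-1\ge\nu(S)$, so that $\nu(S\setminus T)\le\nu(T\setminus S)$. With $\theta:=\min_{j\in T}|v_j|/\omega_j$, we get
$$\|v_{S\setminus T}\|_2^2\le\theta^2\nu(S\setminus T)\le\theta^2\nu(T\setminus S)\le\|v_{T\setminus S}\|_2^2 .$$

Since $u$ vanishes on $T\setminus S$, the claim implies
$$\|u_{\overline T}\|_2\le\|(u-v)_{S\setminus T}\|_2+\|(u-v)_{T\setminus S}\|_2\le\sqrt2\,R .$$
Finally, $\|u-v_T\|_2^2=\|(u-v)_T\|_2^2+\|u_{\overline T}\|_2^2\le3R^2$. □

Iterative hard thresholding starts from $x^0=0$ and computes
$$\text{(IHT)}\qquad f^k=Dx^k,\qquad v^k=D^*\big(f^k+A^*(y-Af^k)\big),\qquad x^{k+1}=(v^k)_{T(v^k)}.$$
In the setting of Corollary 2, it keeps the $4q$ largest entries of $v^k$. It is then exactly the algorithm of [8, 11] of order $4q$ with unit step size.

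**Theorem 6.** *If $\rho:=\sqrt3\,\gamma<1$, then for all $f$ and $e$ the iterates of (IHT) applied to $y=Af+e$ satisfy*
$$\|f-f^k\|_2\le\rho^k\|f\|_2+c\,E_s(f)+d\,\|e\|_2,\qquad k\ge0,$$
*where $c$ and $d$ depend only on $\gamma$.*

*Proof.* Let $x$ attain $E_s(f)$ and let $u$ be given by Lemma 4. Lemma 5 and induction give
$$\|u-x^k\|_2\le\rho^k\|u\|_2+\frac{\sqrt{3(1+\gamma)}}{1-\rho}\,\eta(u).$$
Moreover, $\|u\|_2\le\|x\|_2\le\|f\|_2+E_s(f)$ and $\|f-f^k\|_2\le\|x-u\|_2+\|u-x^k\|_2$. The estimates of Lemma 4 finish the proof. □

## 3 Hard Thresholding Pursuit

The pursuit step of [8] minimizes $\|y-ADz\|_2$ on the selected support. Our supports may contain many more than $m$ indices, which makes that problem underdetermined. We minimize $\eta(z)$ instead. Starting from $T^0=\emptyset$ and $x^0=0$, and with $f^k=Dx^k$, the algorithm is
$$\text{(HTP)}\qquad\begin{cases}T^{k+1}=T\Big(D^*\big(f^k+A^*(y-Af^k)\big)\Big),\\[4pt] x^{k+1}=\operatorname{argmin}\big\{\|y-ADz\|_2^2+\|z-D^*Dz\|_2^2:\ \operatorname{supp}(z)\subseteq T^{k+1}\big\}.\end{cases}$$
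The matrix of the normal equations has its eigenvalues in $[1-\gamma,1+\gamma]$. No bound on $\|e\|_2$ is needed as an input.

The number of iterations is controlled by an elementary fact.

**Lemma 7.** *Fix $p$ positive numbers. A sequence of positive subset sums of these numbers, in which each term is at most half the preceding one, has at most $p$ terms.*

*Proof.* Write the numbers as $\alpha_1\ge\dots\ge\alpha_p$, and put $\tau_i:=\alpha_i+\dots+\alpha_p$ and $\tau_{p+1}:=0$. A positive subset sum $\beta$ lies in one of the $p$ intervals $(\tau_{i+1},\tau_i]$. The subset then contains an index at most $i$, so $\beta\ge\alpha_i$. Consequently $2\beta>\alpha_i+\tau_{i+1}=\tau_i$. Each interval therefore contains at most one term of the sequence. □

**Theorem 8.** *Suppose that $\gamma\le1/4$. For every $y\in\mathbb C^m$ and every $3s$-light vector $u$, the iterates of (HTP) satisfy*
$$\|u-x^k\|_2\le26\,\eta(u)\qquad\text{for all } k\ge\operatorname{card}(\operatorname{supp}(u)).$$
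*They also satisfy $\|u-x^k\|_2\le2^{1-k}\|u\|_2+10\,\eta(u)$ for all $k\ge0$.*

*Proof.* Write $\eta:=\eta(u)$, $h^k:=u-x^k$, and $a_k:=\|u_{\overline{T^k}}\|_2$. Note that $\sqrt{1+\gamma}\le9/8$.

The normal equations $(B^*(b-Bx^k))_{T^k}=0$ can be written as
$$(h^k)_{T^k}=\big((I-B^*B)h^k\big)_{T^k}-\big(B^*(b-Bu)\big)_{T^k}.$$
By (6), $\|(h^k)_{T^k}\|_2\le\frac14\|h^k\|_2+\frac98\eta$. Since $\|h^k\|_2\le\|(h^k)_{T^k}\|_2+a_k$, it follows that
$$\|h^k\|_2\le\tfrac43a_k+\tfrac32\eta.\tag{8}$$
This includes $k=0$. Lemma 5 now gives
$$a_{k+1}\le\sqrt2\,\big(\tfrac14\|h^k\|_2+\tfrac98\eta\big)\le\tfrac12a_k+3\eta.\tag{9}$$
Hence $a_k\le2^{-k}\|u\|_2+6\eta$, and (8) proves the second assertion.

Let $p:=\operatorname{card}(\operatorname{supp}(u))$. By (9), once $a_k\le18\eta$ holds, it holds at all later steps. If instead $a_k>18\eta$, then $a_{k+1}\le\frac23a_k$, so $a_{k+1}^2\le a_k^2/2$.

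Suppose that $a_p>18\eta$. Then $a_0^2,\dots,a_p^2$ are $p+1$ positive subset sums of the $p$ nonzero numbers $|u_j|^2$, each at most half the preceding one. This contradicts Lemma 7. Thus $a_k\le18\eta$ for all $k\ge p$, and (8) gives $\|h^k\|_2\le26\eta$. □

**Corollary 9.** *If $\gamma\le1/4$, then (HTP) satisfies (4) for all $f$ and $e$. If $s$ is an integer, it also satisfies (1) with $c=43$ and $d=26$ for all $k\ge2s$.*

*Proof.* Let $x$ attain $E_s(f)$ and take $u$ from Lemma 4. Its support has at most $k_s$ elements. For $k\ge k_s$, Theorem 8 gives
$$\|f-f^k\|_2\le\|x-u\|_2+26\,\eta(u)\le\big(1+26\cdot\tfrac98\big)\Sigma+26\|x-D^*f\|_2+26\|e\|_2 .$$
Since $\sqrt2\,(1+26\cdot\frac98)<43$, this proves (4). For the last assertion, take $x=D^*f$ and use the second part of Lemma 4. □

## 4 Random measurements

We return to the weights $\omega_j=\|d_j\|_2$ and write $\|v\|_{(t)}:=\max_{\nu(S)\le t}\|v_S\|_2$. Thus $M_t(D)=\mathbb E\|D^*g\|_{(t)}^2$.

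**Lemma 10.** *For $1\le s\le n$,*
$$s/2\le M_s(D)\le s\ln(en/s)\qquad\text{and}\qquad M_{12s}(D)\le24\,M_s(D).$$

*Proof.* Each variable $Z_j:=|\langle g,d_j\rangle|^2/\omega_j^2$ is exponential with mean one. For $\theta\ge0$ and any $s$-light set $S$,
$$\sum_{j\in S}\omega_j^2Z_j\le s\theta+\sum_{j=1}^N\omega_j^2(Z_j-\theta)_+ .$$
Hence $M_s(D)\le s\theta+ne^{-\theta}$. The choice $\theta=\ln(n/s)$ gives the upper bound.

There is a set $S$ with $s/2\le\nu(S)\le s$. Indeed, either a single index will do, or all $\omega_j^2$ are below $s/2$ and we add indices until the measure reaches $s/2$. For this set, $M_s(D)\ge\mathbb E\sum_{j\in S}\omega_j^2Z_j\ge s/2$.

Finally, partition a $12s$-light set into as few $s$-light sets as possible. Any two parts have total measure above $s$, so there are fewer than $24$ parts. Thus $\|v\|_{(12s)}^2\le24\|v\|_{(s)}^2$ for all $v$. □

We use the following standard deviation inequality. Let $A$ be distributed as in Theorem 1, let $H$ be a subset of the unit ball of $\mathbb C^n$, and put $w(H):=\mathbb E\sup_{h\in H}\operatorname{Re}\langle g,h\rangle$. For $t\ge1$, with probability at least $1-2e^{-t}$,
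$$\sup_{h\in H}\big|\|Ah\|_2^2-\|h\|_2^2\big|\le C_1\Big(\sqrt{\frac{w(H)^2+t}{m}}+\frac{w(H)^2+t}m\Big),\tag{10}$$
where $C_1$ depends only on the subgaussian norm. This is [6, Theorem 5.5] applied to the real and imaginary parts of $(Ah)_i$, combined with Talagrand's majorizing measure theorem.

*Proof of Theorem 1.* Take $H:=\{Dz: z \text{ is $12s$-light},\ \|z\|_2\le1\}$. The left-hand side of (10) equals $\gamma$, and
$$w(H)^2=\big(\mathbb E\|D^*g\|_{(12s)}\big)^2\le24M_s(D)\le24m/C .$$
Set $t=c'm$. Choose $c'$ small and then $C$ large, so that the right-hand side of (10) is at most $1/4$ and $t\ge c'C/2\ge1$. Corollary 9 concludes the proof. □

Structured measurements can be handled in the same way. Here we again allow arbitrary weights $\omega_j\in(0,1]$.

**Proposition 11.** *Let the rows of $\sqrt m\,A$ be independent copies of $a^*$, where $\mathbb E\,aa^*=I_n$ and $|\langle a,d_j\rangle|\le K\omega_j$ for all $j$. Suppose that $s\ge1$, $K^2s\ge1$, and*
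$$m\ge C\,K^2s\,\ln^2(2K^2s)\ln(eN).$$
*Then the conclusions of Corollary 9 hold with probability at least $1-2\exp(-c'm/(K^2s))$. The constants $C$ and $c'$ are absolute.*

*Proof.* We invoke [3, Theorem 1.1], which provides absolute constants $\kappa,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of $X\in\mathbb C^N$ with $\|X\|_\infty\le K$. Let $V$ be contained in the $\ell_1$-ball of radius $\sqrt t$, and let $0<\delta<\kappa$. If $m\ge c_1\delta^{-2}K^2t\ln(eN)\ln^2(K^2t/\delta)$, then with probability at least $1-2\exp(-\delta^2m/(K^2t))$,
$$\sup_{v\in V}\Big|\frac1m\sum_{i=1}^m|\langle v,X_i\rangle|^2-\mathbb E|\langle v,X\rangle|^2\Big|\le c_2\,\delta\Big(1+\sup_{v\in V}\mathbb E|\langle v,X\rangle|^2\Big).$$

Put $\Omega:=\operatorname{diag}(\omega_j)$, $X:=\Omega^{-1}D^*a$, $t:=12s$, and $V:=\{\Omega z: z\text{ is $12s$-light},\ \|z\|_2\le1\}$. The Cauchy–Schwarz inequality gives $\|v\|_1\le\sqrt t$ on $V$. Since $\langle\Omega z,X\rangle=\langle Dz,a\rangle$, the left-hand side equals $\gamma$ and the right-hand side is at most $2c_2\delta$. A small absolute $\delta$ gives $\gamma\le1/4$. □

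**Remark.** For such measurements, the guarantee of Krahmer, Needell, and Ward [14] multiplies the number of samples by the square of a localization factor of $D$. This factor can be arbitrarily large for redundant frames, see also [1]. Proposition 11 with $\omega_j=1$ gives (1) without it.

## 5 Lower bounds

If $\|f-\Delta(Af)\|_2\le c_0E_s(f)$ for all $f$, then $\Delta(0)=0$. Consequently,
$$\|v\|_2\le c_0E_s(v)\qquad\text{for all } v\in\ker A.\tag{11}$$
To violate (11), we establish a quotient property in the spirit of [17], using the net argument behind Dvoretzky's theorem [15].

*Proof of Theorem 3.* Normalize $\|f_0\|_2=1$, and put $w:=\mathbb E\|D^*g\|_{(s)}$. The map $g\mapsto\|D^*g\|_{(s)}$ is $1$-Lipschitz, and the real coordinates of $g$ have variance $1/2$. The Gaussian Poincaré and concentration inequalities give
$$w^2\ge M_s(D)-\tfrac12\ge600\,c_0^2m,\qquad\mathbb P\Big(\big|\|D^*g\|_{(s)}-w\big|>\frac w4\Big)\le2e^{-w^2/16}.$$

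Consider the seminorm $\varphi(r):=\sqrt m\,\|D^*A^*r\|_{(s)}$ on $\mathbb C^m$. For a unit vector $r$, the vector $\sqrt m\,A^*r$ is distributed as $g$. The unit sphere of $\mathbb C^m$ has a $1/4$-net with at most $81^m$ points. Also, $\mathbb P(\|Af_0\|_2>2)\le(4e^{-3})^m$ by Chernoff's bound. Hence, outside an event of probability at most
$$2\cdot81^me^{-37m}+(4e^{-3})^m\le e^{-m},$$
we have $\|Af_0\|_2\le2$ and $3w/4\le\varphi\le5w/4$ on the net. The maximum of $\varphi$ on the sphere is then at most $5w/3$, so its minimum is at least $3w/4-5w/12=w/3$.

Let $\mathcal K$ be the convex hull of the $s$-light vectors of norm at most one. Every $z\in\mathcal K$ satisfies $\|z\|_2\le1$ and $\sum_j\omega_j|z_j|\le\sqrt s$. The compact convex set $AD\mathcal K$ has support function $\varphi/\sqrt m$, so it contains the Euclidean ball of radius $w/(3\sqrt m)$. Therefore
$$Af_0=ADz\quad\text{for some } z\in\varepsilon\mathcal K,\qquad\varepsilon:=\frac{6\sqrt m}w<\frac1{4c_0}.$$

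The vector $v:=f_0-Dz$ lies in $\ker A$ and satisfies $\|v\|_2\ge1-\varepsilon>3/4$. Let $x_0$ attain $E_s(f_0)$. Using the expansion $v=D(x_0-z)$, we find
$$E_s(v)\le\frac{\sigma_s^\nu(x_0-z)}{\sqrt s}+\|P(x_0-z)\|_2\le E_s(f_0)+2\varepsilon<\frac3{4c_0}.$$
This contradicts (11). □

We next consider the weaker requirement
$$\|f-\Delta(Af)\|_2\le c_0\,\frac{\sigma_s^\nu(D^*f)}{\sqrt s}\qquad\text{for all } f.\tag{12}$$
For equal-norm frames and $s=qn/N$, this is the noiseless bound of Corollary 2.

**Proposition 12.** *Let $D$ be a tight frame, $1\le s\le n$, and $c_0\ge1$.*

*(a) Suppose that some signal satisfies $\|f_0\|_2>4c_0\sigma^\nu_s(D^*f_0)/\sqrt s$. If $A$ is Gaussian as in Theorem 3 and $m<s/(64c_0^2)$, then with probability at least $3/4$ no map $\Delta$ satisfies (12).*

*(b) Suppose that there are $p\ge n/2$ orthonormal signals $g_i$ with $\sum_j\omega_j|\langle g_i,d_j\rangle|\le L$. There are $s_0,c>0$, depending only on $c_0L$, such that for $s>s_0$ every pair $(A,\Delta)$ satisfying (12) has $m\ge c\,s\ln(en/s)$.*

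*Proof.* As for (11), condition (12) implies
$$\|v\|_2\le c_0\,\sigma_s^\nu(D^*v)/\sqrt s\qquad\text{for all } v\in\ker A.\tag{13}$$

(a) Normalize $\|f_0\|_2=1$, and put $\varepsilon:=2\sqrt{m/s}<1/(4c_0)$. Let $h$ be the orthogonal projection of $f_0$ onto the range of $A^*$. By unitary invariance, $\mathbb E\|h\|_2^2=m/n$. Thus $\|h\|_2\le2\sqrt{m/n}\le\varepsilon$ with probability at least $3/4$. In that case,
$$\sum_j\omega_j|\langle h,d_j\rangle|\le\sqrt n\,\|h\|_2\le\varepsilon\sqrt s .$$
For $v:=f_0-h\in\ker A$, the left-hand side of (13) exceeds $3/4$, while the right-hand side is below $1/2$.

(b) If $4m\ge\sqrt{sn}$, the conclusion follows from $s\ln(en/s)\le2\sqrt{sn}$. So assume that $4m<\sqrt{sn}$. Then $2m<p$ and $\ln(ep/(2m))\ge\frac12\ln(en/s)$.

The vectors $\alpha\in\mathbb R^p$ with $\sum_i\alpha_ig_i\in\ker A$ form a subspace of codimension at most $2m$. By (13), they satisfy $\|\alpha\|_2\le c_0L\|\alpha\|_1/\sqrt s$. By the Garnaev–Gluskin bound (see [9]), every such subspace contains some $\alpha\ne0$ with
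$$\|\alpha\|_2\ge c_3\min\Big\{1,\sqrt{\frac{\ln(ep/(2m))}{2m}}\Big\}\|\alpha\|_1,$$
where $c_3>0$ is absolute. For $s>s_0:=(c_0L/c_3)^2$, the minimum cannot equal $1$. Comparing the two inequalities gives $m\ge s\ln(en/s)/(4s_0)$. □

Part (b) applies with $L=1$ to $r$ copies of an orthonormal basis scaled by $r^{-1/2}$, so Corollary 2 is sharp at every integer redundancy. It also applies with $L=2$ to the difference frame of the introduction, by taking $g_i=(e_{2i-1}-e_{2i})/\sqrt2$.

## 6 Loose frame dictionaries

Let $D\in\mathbb C^{n\times N}$ now be any matrix of rank $n$ with nonzero columns. Following [8, Section 4], we pass to the tight frame $\widetilde D:=(DD^*)^{-1/2}D$ and measure with $A=G(DD^*)^{-1/2}$. The squared weights become the leverage scores
$$\omega_j^2=\langle(DD^*)^{-1}d_j,d_j\rangle,$$
and $\nu$, $\sigma_s^\nu$, and $k_s$ are defined from them. Write $D^\dagger:=D^*(DD^*)^{-1}$. The next result improves [8, Theorem 8] in the same way that Theorem 1 improves [8, Theorem 1].

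**Theorem 13.** *Let $1\le s\le n$, and let $G\in\mathbb C^{m\times n}$ be distributed as the matrix in Theorem 1. Suppose that $m\ge CM_s(\widetilde D)$, which holds if $m\ge Cs\ln(en/s)$. With probability at least $1-2e^{-c'm}$, for all $f$ and $e$, the iterates $x^k$ of (HTP) with matrix $G$, frame $\widetilde D$, and data $y=Af+e$ satisfy, for $k\ge k_s$,*
$$\|f-Dx^k\|_2\le\|D\|_{2\to2}\Big(43\min_{Dx=f}\Big\{\frac{\sigma_s^\nu(x)}{\sqrt s}+\|x-D^\dagger f\|_2\Big\}+26\,\|e\|_2\Big).$$

*Proof.* Put $\widetilde f:=(DD^*)^{-1/2}f$. Then $y=G\widetilde f+e$ and $\widetilde D^*\widetilde f=D^\dagger f$. Moreover, $\widetilde Dx=\widetilde f$ if and only if $Dx=f$. Theorem 1 therefore bounds $\|\widetilde f-\widetilde Dx^k\|_2$ by the expression in parentheses. Since $f-Dx^k=(DD^*)^{1/2}(\widetilde f-\widetilde Dx^k)$, the result follows. □
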